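# The Price of Low Rank: Delta-Rule Networks Cannot Match a Dense Linear RNN at Constant Depth and Polynomial Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Three layers of Complex KDA (CKDA), or four of DeltaNet or RWKV-7, can compute every weighted finite automaton (WFA). This suggests that diagonal-plus-low-rank (DPLR) transitions lose only a few layers against dense ones. The known constructions, however, contain exponentially large lookup tables. We prove that no constant-depth construction has width polynomial in the number of states. One dense linear RNN layer of width $n^2$ tracks products of rotations in $SO(n)$, whereas every constant-depth network with $n^{o(1)}$ rank-one updates per head and token needs width $n^{\omega(1)}$. The bound is unconditional. It allows signed, complex and expansive gates, softmax attention, unbounded real weights and arbitrary piecewise smooth activations. It extends to rational WFAs over finite alphabets with free embedding tables and, for smooth networks with polynomially bounded weights, to inverse-polynomial mean error. Conversely, $r$ updates per token and depth $\log_2(n/r)+O(1)$ suffice at width $O(n^4)$. Under the one-versus-two-cycle conjecture, logarithmic depth is necessary for $r\le n^{1/4}$, even for tracking permutations in finite precision.

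## 1 Introduction

DeltaNet (Yang et al., 2024), Gated DeltaNet (Yang et al., 2025), RWKV-7 (Peng et al., 2025), KDA (Kimi Team, 2025) and CKDA (Siems et al., 2026) restrict their transitions to a diagonal matrix plus a rank-one term. DeltaProduct$_r$ (Siems et al., 2025) takes $r$ rank-one steps per token. These restrictions make training fast. How much do they give up against a dense transition?

Existing results suggest that they give up very little. Four RWKV-7 layers recognize every regular language (Peng et al., 2025), four DeltaNet layers compute every WFA (Merrill et al., 2026), and CKDA needs only three (Siems et al., 2026, Thm. 5). Each construction collects a block of $m$ tokens, with $m$ at least linear in the number $n$ of states, and applies the block's product one factor at a time. The product and its factors come from a table with about $|\Sigma|^{2m}$ entries, where $\Sigma$ is the alphabet. These theorems therefore leave open whether a DPLR network of reasonable size can replace a dense layer.

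We show that at constant depth it cannot. Our contributions are:

- **A superpolynomial separation.** At every fixed depth, tracking $SO(n)$ with rank $n^{o(1)}$ requires superpolynomial width (Theorem 2). This covers all the architectures above and their hybrids with attention.
- **Finite alphabets and approximation.** The separation holds for rational WFAs, the setting of the three-layer CKDA theorem (Theorem 3). It also gives a bound on the mean error over random inputs (Theorem 4).
- **A construction without tables.** Logarithmic depth and polynomial width suffice for every WFA (Theorem 5).
- **A conditional matching bound.** Under a standard conjecture, the optimal depth for permutation tracking at polynomial width is $\Theta(\log n)$ (Theorem 6).

**Table 1: The cost of tracking $n$ states.** Depth counts recurrent, attention and feed-forward sublayers.

| Task | Rank | Depth | Width | Status |
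|---|---|---|---|---|
| $O(n)$ | $2n$ | $1$ | $n^2$ | ✓ Section 3 |
| WFAs | $1$ | $O(1)$ | $\lvert\Sigma\rvert^{\mathrm{poly}(n)}$ | ✓ earlier work |
| $SO(n)$, WFAs | $n^{o(1)}$ | $O(1)$ | $\mathrm{poly}(n)$ | ✗ **Thms. 2, 3** |
| $O(n)$, $S_n$ | $r$ | $\log_2(n/r)+O(1)$ | $O(n^4)$ | ✓ **Thm. 5** |
| WFAs | $1$ | $O(\log n)$ | $\mathrm{poly}(n)$ | ✓ **Thm. 5** |
| $S_n$ | $\le n^{1/4}$ | $o(\log n)$ | $\mathrm{poly}(n)$ | ✗ **Thm. 6** (conditional) |

## 2 Background & Related Work

**Linear RNNs and automata.** Each state column of a DPLR head undergoes updates
$$h\leftarrow(D+uv^\top)h+b \tag{1}$$
with input-dependent parameters. For CKDA, $D=\operatorname{Diag}(\alpha)$, $u=-\beta k$ and $v=\alpha\odot k$. A WFA assigns a matrix $M_a$ to each letter and outputs a fixed linear functional of $M_{a_T}\cdots M_{a_1}$ applied to an initial vector. It is thus a dense linear RNN.

**Limits of low-rank transitions.** Grazzi et al. (2025) derive obstructions from transition spectra. Siems et al. (2026) exclude $S_5$ tracking by one finite-state CKDA layer and show that an $n$-cycle needs $n-1$ CKDA factors. Y. Chen et al. (2026) use rank growth to bound the depth of DPLR feed-forward networks of fixed width. None of these results applies to a wide three-layer CKDA network. Complexity classes of fixed networks do not separate the models either, since DPLR and dense linear RNNs are both complete for $\mathsf{PNC}^1$ (Merrill et al., 2026).

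**Multi-layer lower bounds.** Communication arguments give polynomial bounds for transformers (L. Chen et al., 2024) and state-space models (Zubić et al., 2026). They stop applying once the network can store its input. Our networks may store the entire input. Sanford et al. (2024) obtain conditional depth bounds for transformers by simulating them in a parallel model, and Theorem 6 follows their strategy.

**Algebraic circuits.** Limaye, Srinivasan and Tavenas (2021), building on Nisan and Wigderson (1997), proved superpolynomial lower bounds for constant-depth arithmetic circuits that multiply matrices. Their relative-rank method is our main tool. The weights, the hard array and the form of the induction in Appendix A.2 are theirs. We give the argument in full because we need it for more general gates. Removing non-polynomial gates by Taylor expansion goes back to Strassen (1973), and Ferman (2026) treats piecewise arithmetic circuits. Our additions are the reduction for recurrent layers, the restriction to orthogonal transitions, and the transfer to finite alphabets.

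## 3 Motivation: From Low Rank to Few Scalars

**The task.** The tokens are orthogonal matrices $X_1,X_2,\ldots$, and the target at position $T$ is
$$f_T(X)=e_1^\top X_T\cdots X_1e_1 .$$
A dense layer computes it with non-expansive transitions.

**High rank.** For $P\in O(n)$, the keys $k_i=(e_i,-Pe_i)/\sqrt2\in\mathbb R^{2n}$ are orthonormal. Therefore
$$J_P:=\prod_{i=1}^n(I-2k_ik_i^\top)=\begin{pmatrix}0&P^\top\\P&0\end{pmatrix},\qquad J_IJ_P=\begin{pmatrix}P&0\\0&P^\top\end{pmatrix}. \tag{2}$$
The matrix $J_P$ is a block reflector (Schreiber and Parlett, 1988) whose keys are affine in $P$. One DeltaProduct$_{2n}$ head therefore computes $f_T$ without an MLP. So does a rank-one head that receives $2n$ tokens per matrix. A lower bound must exploit the shortage of updates.

**Low rank.** Consider $N$ updates of the form (1), followed by a query $q$. Put $b_0=h_0$, $v_{N+1}=q$ and $z_j=v_j^\top h_{j-1}$. Unrolling $h_j=D_jh_{j-1}+u_jz_j+b_j$ gives
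$$z_j=\eta_j+\sum_{1\le i<j}\gamma_{ji}z_i, \tag{3}$$
where
$$\gamma_{ji}=v_j^\top D_{j-1}\cdots D_{i+1}u_i,\qquad \eta_j=\sum_{0\le i<j}v_j^\top D_{j-1}\cdots D_{i+1}b_i .$$
This is the triangular system behind chunk-wise DeltaNet kernels (Yang et al., 2024). The output $z_{N+1}$ depends on only $O(N^2)$ scalars, however large the head is. Each scalar is a sum over channels that do not interact.

On $T$ tokens we have $N=rT$. We choose $T$ large compared with the depth, while keeping $rT$ small compared with $n$. In this window the recurrence adds little to what a shallow circuit can do, and multiplying the tokens is already hard.

## 4 Structure of DPLR Networks on Short Inputs

**Definition 4.1 (Network).** A network of *depth* $L$, *width* $W$ and *rank* $r$ embeds token $x_t$ as $E_t(x_t)\in\mathbb R^W$. It then applies $L$ sublayers of at most $W$ units, each producing one number per position. A *projection* at position $t$ is an affine function of the embeddings and the outputs of earlier sublayers at positions up to $t$. Its weights are arbitrary reals and may depend on $t$. Every input of a unit is a projection. There are three kinds of unit:

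- A *feed-forward unit* applies an activation $\phi$ to two inputs.
- An *attention unit* returns $\sum_{s\le t}\operatorname{softmax}_s(q_t^\top k_s)\,v_s$, with scalar values and keys of dimension at most $W$.
- A *recurrent unit* has a state of dimension at most $W$ with a fixed initial value. It performs $r$ updates (1) per token and returns $q_t^\top h$. The gate $D$ is block diagonal, with a fixed pattern of blocks of size at most $r+1$.

The output $g$ is a final projection at the last position.

Each column of a matrix-valued head is one unit, and blocks of size two cover complex gates. Projections cover residual connections, convolutions and positional encodings. Products, normalization and gated MLPs take a bounded number of feed-forward sublayers. A standard block of any architecture in Section 1 is therefore a bounded number of sublayers, of width polynomial in the block's size.

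**Definition 4.2 (Activations).** A function is *piecewise smooth* if, for every $p$, its domain is a countable union of closed sets, on each of which it agrees with a $C^p$ function defined on an open neighborhood. A finite list $\Phi$ of activations is *tame* if $(\mathbb R,+,\cdot,<,\exp,\Phi)$ is o-minimal.

ReLU, thresholds, division, roots, sigmoid, softplus, SiLU and GELU form a tame list (Wilkie, 1996; Speissegger, 1999). Tame functions are piecewise smooth, as are sine and floor.

Our unconditional bounds use positive integers $c,L,r,n$ and a sequence length $T$ satisfying
$$T=(256cL)^{4^L},\qquad n\ge(2rT)^{5T}. \tag{4}$$
For $X\in SO(n)^T$ and skew-symmetric $Y_1,\ldots,Y_T$, write
$$g_{X,Y}(s)=g(X_1e^{s_1Y_1},\ldots,X_Te^{s_TY_T}),\qquad \partial_Yg(X)=\frac{\partial^Tg_{X,Y}}{\partial s_1\cdots\partial s_T}(0).$$
A network is *regular at $X$* if, on a neighborhood of $X$, its embeddings are $C^T$ and each use of an activation agrees with a $C^T$ function defined on an open set containing its arguments.

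**Proposition 1 (Derivative gap).** *Assume (4). If a network of depth $L$, rank $r$ and width $n^c$ is regular at $X\in SO(n)^T$, then there are skew-symmetric $Y_t$ with $\|Y_t\|_2\le1$ such that*
$$|\partial_Y(g-f_T)(X)|\ge n^{-T}.$$

*Proof sketch.* By (3), the network is a circuit of depth $2L$ whose nonlinear gates have few arguments. A suitable matrix of its mixed derivatives then has small rank. The same matrix for $f_T$ contains a large identity submatrix. Appendix A gives the proof.

## 5 State-Tracking Expressivity at Polynomial Width

**Limits of constant depth.** The derivative gap holds at every regular point, so a network cannot be correct even locally.

**Theorem 2 (Superpolynomial width).** *Assume (4). No network of depth $L$, rank $r$ and width $n^c$, with piecewise smooth embeddings and activations, computes $f_T$ on a nonempty open subset of $SO(n)^T$.*

For networks that compute $f_T$ at every length, substitution in (4) gives three consequences.

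1. For fixed $L$ and $r=n^{o(1)}$, the width is $n^{\omega(1)}$.
2. For fixed $L$, polylogarithmic $r$ and large $n$, the width is at least $n^{(\log n)^\varepsilon}$, with $\varepsilon=4^{-L}/3$.
3. For polynomial width and polylogarithmic $r$, the depth is $\Omega(\log\log\log n)$.

In particular, no fixed number of polynomially wide CKDA or attention layers can replace one DeltaProduct$_{2n}$ layer.

**Finite alphabets.** On a finite alphabet there is no input to differentiate. Moreover, the weights and embeddings may depend arbitrarily on the whole automaton. The bound nevertheless survives.

**Theorem 3 (Rational WFAs).** *Assume (4) and fix a tame list $\Phi$. There is an $n$-state WFA over $\mathbb Q$, with $n^{3c+2}$ letters and transitions in $SO(n)$, that no network of depth $L$, rank $r$ and width $n^c$ with activations in $\Phi$ computes on all words of length $T$. This holds for all real weights and all embedding tables.*

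*Proof sketch.* Take a generic automaton and a network that computes it. A greedy argument finds $T$ letters whose matrices can vary independently while the weights stay fixed and each embedding depends only on its own letter's matrix. This produces a network forbidden by Theorem 2.

**Approximation.** For smooth networks the gap can be integrated.

**Theorem 4 (Mean error).** *Assume (4). Consider a network of depth $L$, rank $r$ and width $n^c$ whose embeddings are $C^{T+1}$ and whose activations are $C^{T+1}$ on open sets containing their arguments. Let $K\ge1$ bound the partial derivatives of order $T+1$ of all $g_{X,Y}$ with $\|Y_t\|_2\le1$. For independent Haar-random $X_t\in SO(n)$,*
$$\mathbb E\,|g(X)-f_T(X)|\ge(8TKn^{3T})^{-(T+1)} .$$

For fixed $c,L,r$, the length $T$ is constant. Suppose the weights are polynomially bounded in $n$, as are the embeddings, the activations and their first $T+1$ derivatives on the arguments received. The chain rule then gives $K=n^{O(1)}$. The error is thus at least $n^{-O(1)}$, and is visible with $O(\log n)$ output bits. Appendix B proves Theorems 2–4.

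**Logarithmic depth.** Additional depth removes the obstruction.

**Theorem 5 (Simulation without tables).** *For $1\le r\le n$, a network of rank $r$, width $O(n^4)$ and depth $\log_2(n/r)+O(1)$ computes $f_t$ at every position of every sequence in $O(n)$. It has three recurrent sublayers, all with non-expansive CKDA updates. Its weights do not depend on position, and its projections read only the current position.*

*If $\beta>2$ is allowed, rank one, depth $O(\log n)$ and width $n^{O(1)}$ suffice for every $n$-state WFA, whatever the size of its alphabet.*

*Proof sketch.* We keep the clock, buffer and accumulator of earlier work. A balanced product tree replaces the table, and (2) supplies the factors. See Appendix C.

**Permutations in finite precision.** On permutation matrices, $f_T$ indicates whether the product fixes the first point. This is a regular language with an $n$-state automaton. An unconditional analogue of Theorem 2 here would separate logarithmic space from $\mathsf{TC}^0$, since otherwise threshold circuits could replace the product trees. We prove a conditional result instead.

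A *log-precision network* has fixed-point weights and unit outputs of $O(\log n)$ bits. Each unit is evaluated exactly on its inputs and then rounded, in the manner of Merrill et al. (2024).

**Theorem 6 (Permutation tracking).** *Assume the one-versus-two-cycle conjecture. A log-precision network of polynomial width and rank $r\le n^{1/4}$ that computes $f_T$ on all sequences of permutation matrices, given by their entries, has depth $\Omega(\log n)$. Depth $O(\log n)$ suffices.*

Appendix D states the conjecture and gives the proof.

## 6 Conclusion

At constant depth, DPLR and dense linear RNNs compute the same automata but at superpolynomially different widths. Signed gates, complex eigenvalues, expansive transitions and attention do not close this gap. Linear rank or logarithmic depth does.

**Limitations.** The constants in (4) are far beyond practical sizes. The unconditional bounds concern exact or very accurate numerical outputs. The alphabet in Theorem 3 grows with $c$, so that theorem does not exclude width polynomial in $n$ and $|\Sigma|$ jointly. Rounding inside a recurrence makes it nonlinear and is outside our model.

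**Future Work.** The main open cases are binary alphabets, rank $n^\varepsilon$ for a fixed $\varepsilon$ at all constant depths, and an unconditional logarithmic depth bound.

## References

- L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- Y. Chen, A. Li, J. Kim, J. Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Ferman. The complete extended Euclidean scheme is not in piecewise arithmetic $\mathrm{AC}^0$. arXiv:2608.01987, 2026.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.
- Kimi Team. Kimi Linear: An expressive, efficient attention architecture. 2025.
- N. Limaye, S. Srinivasan, S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. FOCS, 2021.
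- W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? ICML, 2026. arXiv:2603.03612.
- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
- N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity* 6, 1997.
- B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. COLM, 2025.
- A. Pillay. On groups and fields definable in o-minimal structures. *J. Pure Appl. Algebra* 53, 1988.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024. arXiv:2402.09268.
- R. Schreiber, B. Parlett. Block reflectors: Theory and computation. *SIAM J. Numer. Anal.* 25, 1988.
- J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. NeurIPS, 2025.
- J. Siems, R. Grazzi, K. Pöppel et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
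- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- S. Yang et al. Parallelizing linear transformers with the delta rule over sequence length. NeurIPS, 2024.
- S. Yang, J. Kautz, A. Hatamizadeh. Gated Delta Networks: Improving Mamba2 with delta rule. ICLR, 2025.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

# Supplementary Material

Appendix A proves the derivative gap, and Appendix B derives the unconditional lower bounds. Appendix C gives the construction. Appendix D treats permutations.

**Notation.** We write $[T]=\{1,\ldots,T\}$. Matrices act on columns, and $\|\cdot\|_2$ is the operator norm. Appendices A and B assume (4) and put $W=n^c$.

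## A The derivative gap

### A.1 Networks reduce to circuits with few arguments per gate

A *circuit* has levels $0,\ldots,\Delta$. Level $0$ consists of functions of a single token. A gate at a later level applies a function to its *arguments*, each an affine combination of arbitrarily many values from earlier levels. The output is an affine combination of all values.

**Lemma 7.** *On $T$ tokens, a network of depth $L$, rank $r$ and width $W$ is a circuit with $\Delta=2L$. Each gate has at most $\kappa=(2rT)^3$ arguments, and each positive level has at most $G=\kappa TW^2$ gates. Every gate function is an activation, a polynomial or a softmax average.*

*Proof.* We use two levels per sublayer. It suffices to give each unit, at each position $t$, at most $\kappa W$ gates per level.

A feed-forward unit is one gate. For attention, the first level forms the at most $tW$ coordinate products in the scores. One gate at the second level takes the $t$ scores and $t$ values.

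For a recurrent unit, put $N=rt$. The coefficients in (3) are sums of forms $v_j^\top D_{j-1}\cdots D_{i+1}x$, where $x$ is $u_i$ or $b_i$. There are $(N+1)^2$ such forms. Each is a sum of at most $W$ block contributions, and each contribution is a polynomial in at most
$$N(r+1)^2+2(r+1)\le\kappa$$
projections. The first level computes these contributions with at most $(N+1)^2W\le\kappa W$ gates. By (3), the output is a polynomial in the $(N+1)(N+2)/2\le\kappa$ numbers $\gamma_{ji},\eta_j$. It is one gate at the second level. ∎

### A.2 Relative rank

The construction in this subsection follows Limaye, Srinivasan and Tavenas (2021).

Let $\lambda=\lceil\frac12\log_2n\rceil$. Condition (4) gives $\lambda\ge T$ and $2^{\lambda+1}+2\le n$. Define integers $w_1,\ldots,w_T$ by
$$w_t=\begin{cases}\lfloor\lambda/\sqrt2\rfloor&\text{if }w_1+\cdots+w_{t-1}\le0,\\-\lambda&\text{otherwise,}\end{cases}$$
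and put $w(S)=\sum_{t\in S}w_t$. Every prefix satisfies $|w([t])|\le\lambda$. On the other hand, small sets cannot be well balanced:
$$|w(S)|\ge\frac{\lambda}{4|S|}\qquad\text{if }S\ne\emptyset\text{ and }4|S|^2\le\lambda. \tag{5}$$
Indeed, if $S$ contains $i$ positive and $j$ negative weights, then
$$\Big|\frac i{\sqrt2}-j\Big|=\frac{|i^2-2j^2|}{\sqrt2\,i+2j}\ge\frac1{2|S|}.$$
The floor changes $w(S)$ by at most $|S|\le\lambda/(4|S|)$, which proves (5).

Let $I_t=\{0,1\}^{|w_t|}$. Regard an array $F:\prod_{t\in S}I_t\to\mathbb R$ as a matrix whose rows are indexed by the coordinates with $w_t>0$ and whose columns are indexed by the others. Its *relative rank* is
$$\mu(F)=\operatorname{rank}(F)\Big/\sqrt{\textstyle\prod_{t\in S}|I_t|}.$$
This quantity is subadditive, and it is multiplicative under tensor products of arrays on disjoint sets. Bounding the rank by the shorter side gives
$$\mu(F)\le2^{-|w(S)|/2}\le1. \tag{6}$$

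Now let token $t$ depend smoothly on its own parameter $s_t\in\mathbb R^{I_t}$, with value $X_t$ at $s_t=0$. For a function $\ell$ of the tokens, let $\partial_S\ell$ be the array of mixed derivatives at $0$ that use one coordinate of $s_t$ for each $t\in S$.

**Lemma 8.** *If the network is regular at $X$, then $\mu(\partial_{[T]}g)<2^{-\lambda/2}$.*

*Proof.* Use the circuit of Lemma 7, and set
$$\rho=16cL,\qquad A=2G(\kappa T)^T,\qquad \tau_0=2,\qquad \tau_{j+1}=8\rho\tau_j^2 .$$
Then $8\rho\tau_j=(256cL)^{2^j}$. Hence $\tau_{2L}\le T$, and $4\tau_j^2\le\lambda$ for $j<2L$.

We claim that every affine combination $\ell$ of levels $0,\ldots,j$ satisfies
$$\mu(\partial_S\ell)\le A^j2^{-\lambda\rho}\qquad\text{whenever }|S|\ge\tau_j. \tag{7}$$
For $j=0$ the derivative vanishes, because each summand depends on one token.

Assume (7) for $j$, and let $|S|\ge\tau_{j+1}$. For a gate at level $j+1$, the chain rule gives
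$$\partial_S\,\phi(\ell_1,\ldots,\ell_\kappa)=\sum_{\{S_1,\ldots,S_m\}}\ \sum_{i_1,\ldots,i_m}(\partial_{i_1}\cdots\partial_{i_m}\phi)\;\partial_{S_1}\ell_{i_1}\otimes\cdots\otimes\partial_{S_m}\ell_{i_m}.$$
The outer sum ranges over partitions of $S$, so there are at most $(\kappa T)^T$ terms. We bound each term.

- If some part has size at least $\tau_j$, apply (7) to that factor and (6) to the others. The relative rank is at most $A^j2^{-\lambda\rho}$.
- Otherwise there are at least $\tau_{j+1}/\tau_j=8\rho\tau_j$ parts. By (5) and (6), each factor has relative rank at most $2^{-\lambda/(8\tau_j)}$. The product is at most $2^{-\lambda\rho}$.

Summing over the at most $G$ gates, and adding the contribution of earlier levels, multiplies the bound by at most $1+G(\kappa T)^T\le A$. This proves (7).

Finally, $2\kappa T\le(2rT)^4$, so (4) gives $A=2(\kappa T)^{T+1}n^{2c}\le n^{3c}\le2^{6c\lambda}$. Therefore
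$$\mu(\partial_{[T]}g)\le2^{12cL\lambda-16cL\lambda}<2^{-\lambda/2}.\qquad∎$$

**The hard array.** For $\sigma_t\in I_t$, concatenate in order the strings with $w_t>0$, and separately those with $w_t<0$. Let $F(\sigma_1,\ldots,\sigma_T)$ be $1$ if one concatenation is a prefix of the other, and $0$ otherwise. Padding the shorter string with zeros exhibits an identity submatrix whose order $R$ is the shorter side of $F$. We have
$$R\le2^{\lambda T/2},\qquad R\Big/\sqrt{\textstyle\prod_t|I_t|}=2^{-|w([T])|/2}\ge2^{-\lambda/2}. \tag{8}$$

To evaluate $F$ from left to right, it suffices to remember the unmatched suffix of the longer concatenation. After $t$ steps this suffix has length $|w([t])|\le\lambda$. For $0\le t<T$, let $U_t$ be a Euclidean space with an orthonormal basis indexed by these suffixes. Thus $\dim U_0=1$. Let $U_T$ also have dimension one.

Define $Z_{t,\sigma}:U_{t-1}\to U_t$ to send a suffix to its successor on reading $\sigma$, or to zero on a mismatch. At the last step, all successors are replaced by the basis vector of $U_T$. Then
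$$F(\sigma_1,\ldots,\sigma_T)=Z_{T,\sigma_T}\cdots Z_{1,\sigma_1},\qquad \|Z_{t,\sigma}\|_2\le2^{\lambda/2}. \tag{9}$$
The norm bound holds because there are at most $2^\lambda$ columns, each of norm at most one.

### A.3 Proof of Proposition 1

*Find the hard array in the target.* Put $P_t=X_t\cdots X_1$ and $P_0=I$. Embed the spaces $U_t$ isometrically in $\mathbb R^n$ as follows. Identify the basis vectors of $U_0$ and $U_T$ with $e_1$ and $P_T^\top e_1$. Choose two mutually orthogonal subspaces of dimension $2^\lambda$, both orthogonal to these two vectors. Place $U_1,\ldots,U_{T-1}$ in them alternately. Then $U_{t-1}\perp U_t$ for all $t$.

Extend $Z_{t,\sigma}$ by zero on $U_{t-1}^\perp$. The skew-symmetric matrix $V_{t,\sigma}=Z_{t,\sigma}-Z_{t,\sigma}^\top$ agrees with $Z_{t,\sigma}$ on $U_{t-1}$ and has the same norm. Define
$$Y_{t,\sigma}=P_{t-1}V_{t,\sigma}P_{t-1}^\top,\qquad X_t(s_t)=X_t\exp\Big(\sum_{\sigma\in I_t}s_{t,\sigma}Y_{t,\sigma}\Big).$$
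Since $X_tY_{t,\sigma}P_{t-1}=P_tV_{t,\sigma}$, the entries of $\partial_{[T]}f_T$ are
$$e_1^\top X_TY_{T,\sigma_T}\cdots X_1Y_{1,\sigma_1}e_1=e_1^\top P_TV_{T,\sigma_T}\cdots V_{1,\sigma_1}e_1=F(\sigma_1,\ldots,\sigma_T).$$

*Compare with the network.* By Lemma 8 and (8), the matrix $\partial_{[T]}g$ has rank less than $R$. On the rows and columns where $F$ is the identity, it is therefore singular. The difference of the two submatrices has norm at least one, so one of its entries has magnitude at least $1/R$.

Take the $T$ directions indexing that entry and divide each by $2^{\lambda/2}$. By (9) they have norm at most one, and by (8) the derivative has magnitude at least $2^{-\lambda T}\ge n^{-T}$. ∎

## B Unconditional lower bounds

### B.1 Exact tracking: proof of Theorem 2

Suppose $g=f_T$ on a nonempty open set $U$. We shrink $U$ until the network is regular there.

Consider the embedding coordinates and then the units, in order of evaluation. Recurrent and attention units are smooth functions of their inputs. At a piecewise smooth function, we may assume inductively that the arguments are $C^T$ on $U$. The preimages of its closed pieces form a countable closed cover of $U$. By Baire's theorem one of them has nonempty interior. Replace $U$ by that interior, and the function by the corresponding $C^T$ extension.

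After finitely many steps the network is regular at every point of $U$. All derivatives of $g-f_T$ vanish there, contradicting Proposition 1. ∎

### B.2 Finite alphabets: proof of Theorem 3

Definability refers to $(\mathbb R,+,\cdot,<,\exp,\Phi)$. We use the following standard facts (van den Dries, 1998; Pillay, 1988, Sec. 1), in which $B$ is a finite set of reals.

- **(O1)** A definable set with empty interior is nowhere dense. Definable functions are piecewise smooth, by $C^p$ cell decomposition and because cells are countable unions of compact sets.
- **(O2)** Definable closure is a pregeometry. Write $\dim(x/B)$ for the rank of a tuple $x$ over $B$. It does not increase when $B$ grows, and $\dim(x,y/B)=\dim(x/B)+\dim(y/B\cup x)$. Every independent subtuple of $x$ extends to a basis, of which $x$ is a $B$-definable function.
- **(O3)** A tuple is *generic over $B$* if its rank equals its length. Equivalently, it lies in the interior of every $B$-definable set that contains it. Since the language is countable, (O1) and Baire's theorem give generic points in every nonempty open set.

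Let $m=n(n-1)/2$ and identify $\mathbb R^m$ with the skew-symmetric matrices. The Cayley map $C(y)=(I-y)(I+y)^{-1}$ is a diffeomorphism onto an open subset of $SO(n)$, and it preserves rationality. Take $|\Sigma|=n^{3c+2}$. To $y=(y_a)_{a\in\Sigma}$ associate the WFA with transitions $C(y_a)$ and with initial and final vectors $e_1$.

Let $\mathcal Y$ be the set of $y$ whose WFA is computed on $\Sigma^T$ by some permitted network. There are finitely many choices of unit types, dimensions and block patterns, so $\mathcal Y$ is definable without parameters. We show that it has empty interior. By (O1), its complement then contains an open set, and hence a rational point.

Suppose instead that $\mathcal Y$ has an interior point. Choose a generic $y\in\mathcal Y$ and a network for it. Let $B_0$ be the set of its weights and initial-state entries. Counting projections gives $|B_0|\le17r^2L^2T^2W^3$.

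Let $z_a$ consist of $y_a$ and the embeddings of letter $a$ at all $T$ positions. This tuple has length $H=m+TW$. By (4),
$$|B_0|+H(H+1)T<|\Sigma|. \tag{10}$$

*Step 1: Most letters remain generic.* Call $a$ *fresh over $B$* if $\dim(y_a/B)=m$. By (O2),
$$m|\Sigma|=\dim(y/\emptyset)\le|B|+\sum_a\dim(y_a/B).$$
Hence at most $|B|$ letters are not fresh.

*Step 2: Select independent letters.* For $j=1,\ldots,(H+1)T$, choose among the letters fresh over $B_{j-1}$ a letter $a_j$ maximizing
$$\delta_j=\dim(z_{a_j}/B_{j-1}),$$
and put $B_j=B_{j-1}\cup z_{a_j}$. Step 1 and (10) ensure that a fresh letter always exists.

As $B_j$ grows, the set of fresh letters shrinks and ranks do not increase. The integers $\delta_j\in[0,H]$ are therefore nonincreasing, so $T$ consecutive ones share a value $\delta$. Rename their letters $a_1,\ldots,a_T$, and let $B$ be the parameter set just before the first was chosen.

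Additivity gives $\dim(z_{a_1},\ldots,z_{a_T}/B)=T\delta$. Each $a_t$ is fresh over $B$, so maximality gives $\dim(z_{a_t}/B)\le\delta$. Equality must hold for every $t$.

*Step 3: Make each embedding a function of its own matrix.* Extend $y_{a_t}$ to a basis $(y_{a_t},\xi_t)$ of $z_{a_t}$ over $B$. Together, these bases have $T\delta$ coordinates and determine a tuple of rank $T\delta$. They are thus jointly generic over $B$.

It follows that $(y_{a_1},\ldots,y_{a_T})$ is generic over $B'=B\cup\xi_1\cup\cdots\cup\xi_T$. Moreover, the embedding of $a_t$ at position $t$ equals $E_t(y_{a_t})$ for some $B'$-definable function $E_t$.

*Step 4: Vary the matrices.* Keep the weights fixed. Consider the tuples $(x_1,\ldots,x_T)$ for which the network, given the embeddings $E_t(x_t)$, is defined and outputs $f_T(C(x_1),\ldots,C(x_T))$. This set is $B'$-definable. It contains $(y_{a_1},\ldots,y_{a_T})$, because the network is correct on the word $a_1\cdots a_T$. By (O3) it contains an open set.

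The embeddings $E_t\circ C^{-1}$ are piecewise smooth by (O1). This contradicts Theorem 2. ∎

### B.3 Mean error: proof of Theorem 4

Put $\psi=g-f_T$, and let $\mathcal B=\{e_ie_j^\top-e_je_i^\top:i<j\}$. A skew-symmetric matrix of norm at most one has coefficients of magnitude at most one in this basis. Since $\partial_Y\psi(X)$ is multilinear in $Y$, Proposition 1 gives
$$\sum_{Y\in\mathcal B^T}|\partial_Y\psi(X)|\ge n^{-T}\qquad\text{for every }X.$$
Some fixed $Y\in\mathcal B^T$ therefore satisfies $\mathbb E|\partial_Y\psi(X)|\ge a:=n^{-3T}$.

For $\delta>0$, the fundamental theorem of calculus gives
$$\sum_{\epsilon\in\{0,1\}^T}(-1)^{T-\sum_t\epsilon_t}\,\psi_{X,Y}(\delta\epsilon)=\int_{[0,\delta]^T}\frac{\partial^T\psi_{X,Y}}{\partial s_1\cdots\partial s_T}(s)\,ds .$$
All derivatives of $(f_T)_{X,Y}$ have magnitude at most one. The integrand thus differs from $\partial_Y\psi(X)$ by at most $2KT\delta$. By invariance of Haar measure, each term on the left has mean absolute value $\mathbb E|\psi|$.

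Taking $\delta=a/(4KT)$ gives $2^T\,\mathbb E|\psi|\ge\delta^Ta/2$. Hence $\mathbb E|\psi|\ge(a/(8KT))^{T+1}$. ∎

## C Simulation at logarithmic depth: proof of Theorem 5

The clock–buffer–accumulator scheme is due to Peng et al. (2025), Siems et al. (2025) and Merrill et al. (2026). The one-layer CKDA clock is from Siems et al. (2026, App. D.2).

Embed each matrix by its entries. Let $m=2\lceil n/r\rceil$ and write $t=jm+i$ with $1\le i\le m$.

**Clock.** For each $0\le\nu<2m$, use a planar CKDA rotation through $\pi\nu/m$. Two units return $\cos(\pi\nu t/m)$ and $\sin(\pi\nu t/m)$. By Fourier inversion, every function of $t\bmod2m$ is a projection of these outputs.

**Buffer.** For each residue modulo $2m$ and each matrix entry, use a scalar head $h\leftarrow(1-\beta)h+\beta x$ starting at zero. Here $\beta$ indicates the residue and $x$ is the entry of $X_t-I$. These heads hold the last $2m$ matrices, with the identity in unwritten slots.

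**Products.** Multiplying slots by clock indicators selects the factors of
$$P=X_{jm}\cdots X_{(j-1)m+1},\qquad Q=X_t\cdots X_{jm+1}.$$
We pad $Q$ with identities, and $P=I$ when $j=0$. Balanced trees compute both products in $\lceil\log_2m\rceil$ sublayers. Each matrix product uses $n^3$ product units, and its sums are absorbed into later projections. The width is $O(mn^3)$.

**Accumulator.** Start from $(e_1,0)\in\mathbb R^{2n}$. Divide the reflections of $J_P$ in (2) into $m/2$ groups of at most $r$. Follow them by $m/2$ such groups for $J_I$. At position $i$ of the block, apply group $i$, using $\beta=0$ for spare updates. Clock indicators select the keys, which are affine in $P$. By induction on $j$, the state at the end of the block is $(X_{jm}\cdots X_1e_1,0)$. We use $2n$ copies of the unit to read all coordinates.

**Readout.** The keys in each of the two families are orthonormal. The reflections of a family that have not yet been applied therefore multiply to $I-2\sum_l\chi_lk_lk_l^\top$, where the $\chi_l$ are clock indicators. A constant number of product sublayers apply these two matrices to the current state and obtain $X_{jm}\cdots X_1e_1$. Multiplying by $e_1^\top Q$ gives $f_t$. The total depth is $\log_2(n/r)+O(1)$ and the width is $O(n^4)$.

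**General WFAs.** Embed letter $a$ as $M_a$. Siems et al. (2026, App. D.3) apply any matrix $P$ to the first $n$ of $2n+1$ coordinates using $m=7n^2+3n$ CKDA factors with $\beta\ge0$. Each factor is fixed or scales one coordinate by an entry $p$ of $P$. A scaling has $\beta=1+|p|$, with gate entry $-1$ if $p>0$ and $+1$ otherwise. ReLU and threshold units compute these parameters from $P$.

Use this block length and these factors in the construction above, with the automaton's initial and final vectors. In the readout, multiply the remaining factors by another balanced tree. The depth is $O(\log n)$ and the width is $n^{O(1)}$. ∎

## D Permutation tracking: proof of Theorem 6

In *massively parallel computation*, an input of size $O(N)$ is spread over machines with $O(N^\delta)$ words of memory each. Words have $\Theta(\log N)$ bits. In a round, each machine computes an arbitrary function of its memory, then sends and receives $O(N^\delta)$ words.

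**Conjecture (one versus two cycles, as stated by Sanford et al., 2024).** *For every fixed $\delta<1$ and every polynomial bound on the number of machines, distinguishing one cycle on $N$ vertices from two cycles on $N/2$ vertices requires $\Omega(\log N)$ rounds.*

*Simulate the network.* We may assume $L\le\log n$. Put $b=\lfloor n^{1/50}\rfloor$ and $T=b+2$, so that $rT=O(n^{0.27})$. Use the circuit of Lemma 7, whose construction does not need (4), and include the rounding in the last gate of each unit. The circuit has polynomial size.

Every projection has $O(\log n)$ bits. A block contribution has $O(r^3T)=O(n^{0.77})$ arguments, and its exact value is a dyadic rational with $O(rT\log n)$ bits. The gate that solves (3) receives $O((rT)^2)$ sums of such values. Hence the arguments of any gate occupy $O(n^{0.81})$ words, and one machine with $n^{0.9}$ words can evaluate it.

Trees of arity $\lfloor\sqrt n\rfloor$ distribute values and form affine combinations in a constant number of rounds. The weights are built into the machines. We can therefore evaluate the network in $O(L)$ rounds with polynomially many machines.

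*Multiply permutations.* Given at most $b$ permutations, pad them with identities. Prepend the transposition $(1\,i)$ and append $(1\,j)$, reading $(1\,1)$ as the identity. The network then reports whether their product sends $i$ to $j$. Running $n^2$ copies in parallel computes the whole product in $O(L)$ rounds.

*Distinguish the graphs.* Let $N$ be the largest even integer with $2N\le n$. Index the $2N$ directed edges of the input graph by their positions in the edge list. Let $\pi$ send $(u,v)$ to $(v,w)$, where $w\ne u$ is the other neighbor of $v$, and let it fix the unused points. Each entry of its matrix depends on at most two input edges, so the matrix is computed in a constant number of rounds.

The power $\pi^{N/2}$ fixes the first directed edge exactly when the graph has two cycles. The number $N/2$ has a bounded number of digits in base $b$. A bounded number of products of at most $b$ permutations therefore computes this power. The protocol takes $O(L)$ rounds, and the conjecture gives $L=\Omega(\log n)$.

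*Upper bound.* Apply Appendix C, supplying the clock through position-dependent weights. Write each reflection as $I+uv^\top$ with $v=-u=\sqrt2\,k$. On permutation matrices, all weights and unit outputs are then integers of $O(\log n)$ bits, so rounding has no effect. ∎
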